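\documentclass[amsmath,amsfonts,aps,onecolumn,12pt]{revtex4}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Uniform Additivity for Any Number of Outputs,\\ with a Converse for Two-Output Conditional Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimized linear combination of entropies needs no regularization when it is additive. Cross, Li and Smith introduced a sufficient condition, uniform additivity, and found all formulas that satisfy it for channels with two outputs. For three parties only five of the eight cases were known. We determine the uniformly additive formulas for every number of outputs, every number of auxiliary variables and every standard decoupling. The cones have explicit generators, and the classical and quantum cones always agree. We then turn to additivity itself. For two outputs, an optimized combination of entropies conditioned on one auxiliary system is additive if and only if it is uniformly additive. Every other such formula fails on two copies of a qubit-input channel. For three outputs this equivalence is false. Finally, for two-output quantum channels and no auxiliary variable, we prove that three of the four inequalities defining uniform additivity are necessary for additivity, unless the optimized formula vanishes identically. The necessity of the fourth remains open.
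\end{abstract}

\maketitle

Optimal rates in information theory are usually found by maximizing a combination of entropies over the inputs to a channel. If the maximum is additive, one use of the channel determines the rate. This happens for the entanglement-assisted capacity \cite{BSST02} and the completely bounded minimum entropy \cite{DJKR06}, but not for the coherent information \cite{DSS98} or the minimum output entropy \cite{Hastings09}. One would like to read off from the coefficients of a formula which of these two behaviors it has.

A quantum channel with $k$ outputs is an isometry $U$ from a system $A$ to $k$ systems, labeled by a set $K$. The environment counts as an output, so an ordinary noisy channel has $K=\{B,E\}$, and a channel with two receivers has $k=3$. We identify a subset $S\subseteq K$ with the corresponding joint system. Given an input $\phi_{V_1\dots V_nA}$ with auxiliary variables $V_i$, an \emph{entropic formula} is
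\begin{equation}\label{eq:formula}
f_\alpha(U)=\sup_\phi f_\alpha(U,\phi),\qquad
f_\alpha(U,\phi)=\sum_{J\subseteq[n]}\ \sum_{S\subseteq K}\alpha^J_S\,H(SV_J).
\end{equation}
Here $V_J$ collects the $V_i$ with $i\in J$, and entropies are evaluated on $U\phi U^\dagger$. The formula is \emph{additive} if $f_\alpha(U_1\otimes U_2)=f_\alpha(U_1)+f_\alpha(U_2)$ for all $U_1,U_2$. The same coefficients define a function of classical channels, with classical auxiliary variables. They also define a function of $k$-party states, in which the supremum runs over extensions of the state. Up to a negative factor, squashed entanglement \cite{CW04} is of this last kind.

Cross, Li and Smith \cite{CLS} isolated the pattern behind the standard proofs of additivity. Write $S_1$ and $S_2$ for the outputs in $S$ of the first and second channel. A \emph{standard decoupling} consists of pairwise disjoint sets $M^1,\dots,M^n\subseteq K$ and pairwise disjoint sets $N^1,\dots,N^n\subseteq K$. From an input $\phi$ to $U_1\otimes U_2$ it produces an input $\tilde\phi$ to $U_1$ with auxiliary variables $V_iN^i_2$, and an input $\hat\phi$ to $U_2$ with auxiliary variables $V_iM^i_1$. The formula is \emph{uniformly additive} for this decoupling if
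\begin{equation}\label{eq:Delta}
\Delta:=f_\alpha(U_1,\tilde\phi)+f_\alpha(U_2,\hat\phi)-f_\alpha(U_1\otimes U_2,\phi)\geq0
\end{equation}
for all $U_1$, $U_2$ and $\phi$. Product inputs make every $f_\alpha$ superadditive, so Eq.~(\ref{eq:Delta}) implies additivity.

The main theorem of \cite{CLS} lists the uniformly additive formulas for $k=2$ and shows that the classical and quantum lists coincide. Levin, Shlosberg, Siddhu and Smith \cite{LSSS} studied $k=3$, for functions of states. They found the cones for five of the eight inequivalent decouplings, and gave inner and outer bounds for the other three. Our first result covers every $k$. Put $M^J=\bigcup_{i\in J}M^i$ and $N^J=\bigcup_{i\in J}N^i$, and identify a vector $\beta=(\beta_S)_{S\subseteq K}$ with the expression $\sum_S\beta_SH(SV)$.

\begin{theorem}\label{thm:cones}
For $M,N\subseteq K$, let $\Pi^{M,N}$ be the convex cone generated by
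\begin{itemize}
\item[(G1)] $\pm[H(MV)-H(NV)]$;
\item[(G2)] $H(TV)-H(SV)$, where $S$ contains $M$ or $N$, and $T\supseteq S\cup M\cup N$;
\item[(G3)] $H(TV)-H(SV)$, where $S$ is contained in $M$ or $N$, and $T\subseteq S\cap M\cap N$.
\end{itemize}
Let $k\geq1$ and $n\geq0$, and suppose $f_\alpha$ is not identically infinite. Then $f_\alpha$ is uniformly additive on quantum channels for a given standard decoupling if and only if
\[
\alpha^J\in\Pi^{M^J,N^J}\quad\text{for every }J\subseteq[n].
\]
The same criterion holds for classical channels. It holds for $k$-party states once the condition for $J=\varnothing$ is dropped.
\end{theorem}

Proposition~\ref{prop:one} below also describes $\Pi^{M,N}$ by inequalities. Strong subadditivity thus proves every instance of Eq.~(\ref{eq:Delta}) covered by the theorem, however many systems are involved. Table~\ref{tab:three} gives the three cones left open in \cite{LSSS}.

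\begin{table}[htbp]
\begin{tabular}{|c|l|}
\hline
$(M,N)$ & Generators of $\Pi^{M,N}$\\
\hline
$(B,B)$ & $-H(B|V)$, $H(C|BV)$, $H(D|BV)$, $H(D|BCV)$, $H(C|BDV)$\\
\hline
$(B,C)$ & $\pm[H(BV)-H(CV)]$, $-H(B|V)$, $H(C|BV)$,\\
 & $H(D|BCV)$, $H(C|BDV)$, $H(B|CDV)$\\
\hline
$(B,BC)$ & $\pm H(C|BV)$, $-H(B|V)$, $-H(C|V)$, $H(D|BCV)$, $H(C|BDV)$\\
\hline
\end{tabular}
\caption{The three remaining cones for $K=\{B,C,D\}$. Formulas in \cite{LSSS} are minimized, so all signs must be reversed when comparing.\label{tab:three}}
\end{table}

A formula outside these cones could still be additive for some other reason, and the classifications in \cite{CLS,LSSS} do not exclude this. Our second result excludes it for two outputs and one conditioning variable.

\begin{theorem}\label{thm:converse}
Let $K=\{B,E\}$, let $p,q,r$ be real, and let $f^\varnothing$ be a nonnegative combination, possibly zero, of $H(B)$, $H(E)$, $H(B|E)$ and $H(E|B)$. For
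\[
f=\sup\big[f^\varnothing+p\,H(B|V)+q\,H(E|V)+r\,H(BE|V)\big],
\]
the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is uniformly additive for some standard decoupling;
\item[(ii)] $f$ is additive on quantum channels;
\item[(iii)] $f(U\otimes U)=2f(U)$ for every channel $U$ with a qubit input;
\item[(iv)] $f$ is additive on classical channels;
\item[(v)] $f$ is additive on bipartite states.
\end{itemize}
\end{theorem}

Within this family, the table of \cite{CLS} therefore contains every additive formula, and the agreement between the classical and quantum theories extends to additivity itself. The family does not include formulas in which $V$ appears other than as a conditioning system. One such formula is the entanglement of purification, recently shown to be nonadditive \cite{KG26,BN26}.

Without auxiliary variables the two theories differ, since minimum output entropy is additive only classically. Here the uniformly additive formulas $aH(B)+bH(E)+cH(BE)$ are those with \cite{CLS}
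\begin{equation}\label{eq:four}
c\geq0,\qquad a+c\geq0,\qquad b+c\geq0,\qquad a+b+c\geq0 .
\end{equation}

\begin{theorem}\label{thm:zero}
Suppose $f(U)=\max_{\phi_A}[aH(B)+bH(E)+cH(BE)]$ is additive on quantum channels. Then either the first three inequalities of Eq.~(\ref{eq:four}) hold, or $a+b=0$ and $c\leq-|a|$. In the latter case $f$ vanishes identically.
\end{theorem}

The known nonadditivity of coherent information and of minimum output entropy corresponds to the points $(1,-1,0)$ and $(-1,0,0)$, and our proof draws on both results. We have not decided whether the fourth inequality is necessary. The undecided formulas are those with $a+c\geq0$, $b+c\geq0$ and $a+b+c<0$, such as $-I(B;E)$.

Finally, Theorem~\ref{thm:converse} does not extend to more outputs.

\begin{proposition}\label{prop:three}
For $K=\{B,C,D\}$, the formula
\[
\sup\big[\,8H(BCD|V)-16H(B|V)+H(C|V)+H(D|V)\,\big]
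\]
is additive on quantum channels, but is not uniformly additive for any standard decoupling.
\end{proposition}

In the proof, the choice of decoupling depends on the input state. It would be interesting to know whether such choices account for all additive combinations of entropies conditioned on one variable when $k\geq3$.

\section{Methods}

For one auxiliary variable, $\Delta$ is a linear function of the numbers $I(S_1;T_2|V)$. Each generator in Theorem~\ref{thm:cones} makes $\Delta$ either zero or a sum of two conditional mutual informations. The main task is to find enough test states to exclude all other formulas. The tests in \cite{CLS,LSSS} give each party at most one bit or trit. We instead distribute the bits by secret sharing \cite{ISN87,BL88}, which lets us prescribe which sets of outputs can read each bit. Two families of tests suffice, and a network flow argument turns the resulting inequalities into a decomposition into generators. The passage to several auxiliary variables follows \cite{CLS}.

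To disprove additivity we must bound a single channel use over all inputs and all auxiliary systems. We use channels that apply one of two operations at random and tell both outputs which was applied. The probability is tuned to the formula so that the coefficient of $H(A|V)$ vanishes, and the single-use optimum can then be computed exactly. Two uses depend quadratically on the probability, and an input with a parity constraint gains from the quadratic term. Erasure and dephasing are familiar sources of superadditivity for particular quantities \cite{SY08,LLS18}, and superadditive trade-off capacities were constructed in \cite{ZZHS}. One region in Theorem~\ref{thm:zero} also needs the random unitary channels of Hastings \cite{Hastings09}, in the form analyzed by Collins \cite{Collins}.

\appendix

\section{Notation and General Considerations}\label{sec:general}

All systems are finite dimensional, with no bound on the dimensions of the auxiliary variables. Logarithms are to base two. Strong subadditivity \cite{LR73} states that $I(X;Y|Z)\geq0$.

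The quantity $\Delta$ depends only on the joint state of $V_1\dots V_nK_1K_2$:
\[
\Delta=\sum_{J}\sum_S\alpha^J_S\big[H(S_1N^J_2V_J)+H(M^J_1S_2V_J)-H(S_1S_2V_J)\big].
\]
Every such state can be produced by identity channels. Uniform additivity for quantum channels therefore means that $\Delta\geq0$ on all states. For classical channels it means that $\Delta\geq0$ on all probability distributions. For functions of states it means that $\Delta\geq0$ whenever the marginal on $K_1K_2$ is a product $\rho_{K_1}\otimes\rho_{K_2}$ \cite{LSSS}.

Call $\beta$ \emph{balanced} if $\sum_S\beta_S=0$. The coefficient $\alpha^\varnothing_\varnothing$ multiplies zero in Eq.~(\ref{eq:formula}). Throughout the paper it is chosen so that $\alpha^\varnothing$ is balanced. The next lemma is proved in \cite{CLS} for two outputs, and the argument carries over.

\begin{lemma}\label{lem:balanced}
In each of the three settings, if $f_\alpha$ is uniformly additive and not identically infinite, then every $\alpha^J$ is balanced.
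\end{lemma}

\begin{proof}
Put $\eta_J=\sum_S\alpha^J_S$. For a distribution $\sigma$ on $V_1\dots V_n$, let $\eta(\sigma)=\sum_J\eta_JH(V_J)_\sigma$. Appending $m$ independent copies of $\sigma$ to the auxiliary variables changes the objective by $m\,\eta(\sigma)$, so finiteness gives $\eta(\sigma)\leq0$. With trivial outputs $\Delta=\eta(\sigma)$, so $\eta(\sigma)=0$.

For $L\subseteq[n]$, let the $V_i$ with $i\notin L$ all equal one uniform bit, and let the others be constant. This gives $\sum_{J\not\subseteq L}\eta_J=0$. Since $\eta_\varnothing=0$, the case $L=\varnothing$ gives $\sum_J\eta_J=0$. Hence $\sum_{J\subseteq L}\eta_J=0$ for all $L$, and induction on $|L|$ gives $\eta_L=0$.
\end{proof}

For a state on $VK_1K_2$ and sets $M,N\subseteq K$, define $g(S,T)=I(S_1;T_2|V)$ and
\begin{align}
\Delta_S&=H(S_1N_2V)+H(M_1S_2V)-H(S_1S_2V)-H(M_1N_2V)\nonumber\\
&=g(S,S)-g(S,N)-g(M,S)+g(M,N).\label{eq:DeltaS}
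\end{align}
The last term does not depend on $S$. So when every $\alpha^J$ is balanced,
\begin{equation}\label{eq:blocks}
\Delta=\sum_J\sum_S\alpha^J_S\,\Delta^J_S ,
\end{equation}
where $\Delta_S^J$ is Eq.~(\ref{eq:DeltaS}) with $(V,M,N)=(V_J,M^J,N^J)$.

\section{One Auxiliary Variable}\label{sec:one}

An \emph{up-set} is a family of subsets of $K$ that is closed under taking supersets. A \emph{down-set} is closed under taking subsets. Two sets are \emph{incomparable} if neither contains the other. We write $e_S$ for the coefficient vector of $H(SV)$.

\begin{proposition}\label{prop:one}
Fix $M,N\subseteq K$. For balanced $\beta$ the following are equivalent:
\begin{itemize}
\item[(a)] $\beta\in\Pi^{M,N}$;
\item[(b)] $\sum_S\beta_S\Delta_S\geq0$ on all quantum states;
\item[(c)] $\sum_S\beta_S\Delta_S\geq0$ on all probability distributions with $V$ constant;
\item[(d)] $\beta$ satisfies
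\begin{itemize}
\item[(I1)] $\beta_S\leq0$, unless $S\in\{M,N\}$, $S\supseteq M\cup N$ or $S\subseteq M\cap N$;
\item[(I2)] $\beta_S=0$ if $S$ is incomparable with both $M$ and $N$;
\item[(I3)] $\sum_{S\in\cU}\beta_S\geq0$ for every up-set or down-set $\cU$ with $M,N\notin\cU$.
\end{itemize}
\end{itemize}
\end{proposition}

Clearly (b) implies (c). We prove the other three implications of the cycle in turn.

\subsection{Sufficient conditions: (a) implies (b)}

Define
\[
R(S,S';T,T')=g(S',T')-g(S',T)-g(S,T')+g(S,T).
\]
If $S\subseteq S'$ and $T\subseteq T'$, the chain rule gives $R=I\big((S'\setminus S)_1;(T'\setminus T)_2\,|\,S_1T_2V\big)\geq0$. Reversing both pairs leaves $R$ unchanged, so $R\geq0$ also when $S\supseteq S'$ and $T\supseteq T'$. Expanding both sides shows that, for all $S$ and $T$,
\begin{equation}\label{eq:identity}
\Delta_T-\Delta_S=R(S,T;N,T)+R(M,S;S,T).
\end{equation}
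For a generator (G2) with $S\supseteq M$, all four pairs on the right are increasing. For a generator (G3) with $S\subseteq M$, all four are decreasing. In both cases $\Delta_T-\Delta_S\geq0$. The generators with $S\supseteq N$ or $S\subseteq N$ follow by exchanging the two channels. Finally $\Delta_M=\Delta_N=0$, which handles (G1). This last step is the two-letter sum identity of Csisz\'ar and K\"orner \cite{CK78}.

\subsection{Necessary conditions: (c) implies (d)}

We use a standard secret sharing scheme \cite{ISN87,BL88}. Let $\cU$ be an up-set with $\varnothing\notin\cU$. To \emph{share a bit $x$ with $\cU$}, give the members of each $T\in\cU$ uniformly random bits whose parity is $x$, using fresh randomness for each $T$. A set $S\in\cU$ can recover $x$. A set $S\notin\cU$ contains no $T\in\cU$, so it holds uniform bits that are independent of $x$.

Suppose several bits, possibly correlated, are shared within $K_1$ and within $K_2$, each with fresh randomness. Then $S_1$ holds the bits it can recover together with independent noise, and so does $T_2$. Hence $g(S,T)$ is the mutual information between the bits recoverable from $S_1$ and those recoverable from $T_2$.

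\emph{First test.} Take one uniform bit. Share it in $K_1$ with an up-set whose indicator function is $u$, and in $K_2$ with an up-set whose indicator function is $w$. Then $g(S,T)=u(S)w(T)$, and
\begin{equation}\label{eq:test}
\Delta_S=\big(u(S)-u(M)\big)\big(w(S)-w(N)\big).
\end{equation}
Let $\cU$ be a nonempty family as in (I3). Take $u=w=1_\cU$ if it is an up-set, and $u=w=1-1_\cU$ if it is a down-set. In both cases $u(\varnothing)=0$ and $\Delta_S=1_\cU(S)$, which proves (I3).

Next let $Q\not\subseteq M$ and $Q\not\supseteq N$. Take $u(S)=1[S\supseteq Q]$ and $w(S)=1[S\not\subseteq Q]$. Both vanish at $\varnothing$, and $u(M)=0$, $w(N)=1$. Equation~(\ref{eq:test}) becomes $\Delta_S=-1[S=Q]$, so $\beta_Q\leq0$. The same holds with $M$ and $N$ exchanged. Thus $\beta_Q>0$ requires
\[
(Q\subseteq M\text{ or }Q\supseteq N)\quad\text{and}\quad(Q\subseteq N\text{ or }Q\supseteq M).
\]
The four combinations are exactly the exceptions in (I1).

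\emph{Second test.} Let $Q$ be incomparable with $M$ and with $N$, so that all three sets are nonempty. We apply secret sharing to the parity distribution that \cite{CLS} uses for $M=N=B$. Let $x,y$ be independent uniform bits. In $K_1$, share $x$ with the supersets of $M$, and $x\oplus y$ with the supersets of $Q$. In $K_2$, share $y$ with the supersets of $N$, and $x\oplus y$ with the supersets of $Q$. Then $M_1$ recovers only $x$, and $N_2$ recovers only $y$.

Let $\mu,\nu,\kappa$ be the indicators of $S\supseteq M$, $S\supseteq N$ and $S\supseteq Q$. We find
\[
g(S,S)=\kappa(1+\mu\nu),\quad g(S,N)=\kappa\mu,\quad g(M,S)=\kappa\nu,\quad g(M,N)=0,
\]
so $\Delta_S=\kappa(1-\mu)(1-\nu)$. Hence $\sum\beta_S\geq0$, where the sum is over the $S\supseteq Q$ that contain neither $M$ nor $N$. Every such $S$ is incomparable with both $M$ and $N$, so every term is nonpositive by (I1). All terms therefore vanish, including $\beta_Q$. This proves (I2).

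\subsection{Decomposition into generators: (d) implies (a)}

Call $S$ \emph{high} if it contains $M$ or $N$ and is contained in neither. Call it \emph{low} if it is contained in $M$ or $N$ and contains neither. Every other set equals $M$ or $N$, lies strictly between them, or is incomparable with both. The incomparable sets have zero coefficient by (I2).

The high sets form an up-set that omits $M$ and $N$. Treat a high $S$ with $\beta_S<0$ as a sink with demand $|\beta_S|$, and a high $T$ with $\beta_T>0$ as a source with supply $\beta_T$. Allow $T$ to serve $S$ when $T\supseteq S$. By the supply-demand theorem \cite{Gale57}, all demands can be met provided that no family of sinks demands more than the total supply of the sources allowed to serve its members. This condition follows from (I3), applied to the up-set generated by the family. So there are $c_{ST},c_T\geq0$ with
\[
\sum_{S\text{ high}}\beta_Se_S=\sum_{S\subseteq T}c_{ST}(e_T-e_S)+\sum_Tc_Te_T ,
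\]
where on the right $S$ runs over sinks and $T$ over sources. By (I1), every source contains $M\cup N$. Thus $e_T-e_S$ and $e_T-e_M$ are generators (G2). The high part of $\beta$ is therefore an element of $\Pi^{M,N}$ plus a multiple of $e_M$.

Reversing all inclusions gives the same conclusion for the low part, with down-sets and generators (G3). If $S$ lies strictly between $M$ and $N$, then $\beta_S\leq0$ by (I1), $M\cup N$ equals $M$ or $N$, and $e_{M\cup N}-e_S$ is a generator (G2).

Altogether, $\beta$ is an element of $\Pi^{M,N}$ plus a vector supported on $\{M,N\}$. That vector is balanced, because $\beta$ and all generators are. It is therefore zero or a positive multiple of a generator (G1). This completes the proof of Proposition~\ref{prop:one}.

\section{Multiple Auxiliary Variables}\label{sec:multiple}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
\emph{Sufficient conditions:} All generators are balanced, so Eq.~(\ref{eq:blocks}) applies. The contribution of each $J$ is nonnegative by Proposition~\ref{prop:one}. For functions of states the contribution of $J=\varnothing$ is zero, since $K_1$ and $K_2$ are uncorrelated.

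\emph{Necessary conditions:} By Lemma~\ref{lem:balanced}, Eq.~(\ref{eq:blocks}) applies again. Fix $L\subseteq[n]$. We isolate the contribution of $L$ by the padding construction of \cite{CLS}. Take any distribution $P$ on $K_1K_2$, and represent it by a random vector $Y\in\mathbb{Z}_d^{2k}$. For $i\in L$, let the $V_i$ be uniform on $\mathbb{Z}_d^{2k}$, independent of each other and of $Y$. For $i\notin L$, let $V_i=Y$. Let the $2k$ outputs be the coordinates of $Y+\sum_{i\in L}V_i$.

If $J\supsetneq L$, then $V_J$ determines the outputs. If $J\not\supseteq L$, the outputs are independent and uniform given $V_J$. In both cases every $\Delta^J_S$ vanishes. Given $V_L$, the outputs are a known shift of $Y$. Hence $\Delta=\sum_S\alpha^L_S\Delta_S$, where $\Delta_S$ is evaluated on $P$ with $(M,N)=(M^L,N^L)$ and $V$ constant. Since $P$ is arbitrary, Proposition~\ref{prop:one} gives $\alpha^L\in\Pi^{M^L,N^L}$.

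These tests are classical, so they apply to both kinds of channel. When $L\neq\varnothing$ their outputs are independent, so they also apply to functions of states.
\end{proof}

\section{Nonadditivity with One Auxiliary Variable}\label{sec:converse}

We prove Theorem~\ref{thm:converse}. Statement (i) implies the others, and (ii) implies (iii). So assume that (i) fails. We will disprove (iii), (iv) and (v).

Let $f^V$ denote the three conditional terms. Its coefficient vector is $(\beta_\varnothing,\beta_B,\beta_E,\beta_{BE})=(s,p,q,r)$, with $s=-(p+q+r)$. Since $f^\varnothing\in\Pi^{\varnothing,\varnothing}$, Theorem~\ref{thm:cones} shows that $\beta$ lies in none of the cones $\Pi^{M,N}$.

We use two symmetries from \cite{CLS}. Exchanging $B$ and $E$ exchanges $p$ and $q$. Replacing $V$ by a system $W$ that purifies $\phi_{VA}$ exchanges both $p\leftrightarrow q$ and $r\leftrightarrow s$, because $H(SV)=H((K\setminus S)W)$. This second operation does not change the value of $f$ on quantum channels or states. Both operations preserve the union of the cones, since complementing all sets maps $\Pi^{M,N}$ to $\Pi^{K\setminus M,K\setminus N}$.

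\begin{lemma}\label{lem:outside}
If $\beta$ lies in no cone $\Pi^{M,N}$, then after possibly exchanging $p\leftrightarrow q$, $r\leftrightarrow s$, or both,
\[
r<0<p+r\qquad\text{or}\qquad p=q=-r=-s>0 .
\]
\end{lemma}

\begin{proof}
Arrange that $p\geq q$ and $s\geq r$. By Proposition~\ref{prop:one}, four of the cones are
\begin{align*}
\Pi^{B,E}&:\ r,s\geq0, & \Pi^{BE,\varnothing}&:\ p,q\leq0,\\
\Pi^{BE,B}&:\ q\leq0\leq s+q, & \Pi^{BE,BE}&:\ s,\ s+p,\ s+q,\ s+p+q\geq0 .
\end{align*}
Since $\beta$ avoids the first two, $r<0<p$. Suppose $p+r\leq0$, which means $s+q\geq0$. Avoiding the third cone gives $q>0$, and avoiding the fourth then gives $s<0$. If $p+s>0$, exchanging $r$ and $s$ gives the first alternative. Otherwise $p\leq-s\leq q\leq p$, which gives the second.
\end{proof}

Below, $h$ is the binary entropy of a parameter $t\in(0,1)$, and $\ket{\mathrm e}$ is an erasure flag orthogonal to $\ket0$ and $\ket1$. We write $X$ for the outcome of measuring the qubit $A$ in the computational basis.

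\subsection{Case 1: $r<0<p+r$}

Put $t=-r/p$ and define
\[
U_t\ket{x}=\sqrt t\,\ket{x,0}_B\ket{\mathrm e}_E+\sqrt{1-t}\,\ket{x,1}_B\ket{x}_E,\qquad x\in\{0,1\}.
\]
The two branches are orthogonal in $B$ and in $E$. For every input, $H(BE|V)=H(A|V)$ and
\begin{equation}\label{eq:single}
H(B|V)=h+tH(A|V)+(1-t)H(X|V),\qquad H(E|V)=h+(1-t)H(X|V).
\end{equation}
Since $pt+r=0$, we get $f^V=(p+q)[h+(1-t)H(X|V)]$. As $X$ is a classical bit, $0\leq H(X|V)\leq1$. Let $\xi=1$ if $p+q\geq0$, and $\xi=0$ otherwise.

The function $f^\varnothing$ is concave in $\phi_A$. By Eq.~(\ref{eq:single}) with $V$ trivial, it is also invariant under conjugation of $\phi_A$ by Pauli matrices. Its maximum $F$ is therefore attained at $\phi_A=I/2$, and
\begin{equation}\label{eq:upper}
f(U_t)\leq F+(p+q)[h+(1-t)\xi].
\end{equation}

For two uses,
\begin{align}
H(B_1B_2|V)&=2h+t^2H(A_1A_2|V)+(1-t)^2H(X_1X_2|V)\nonumber\\
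&\qquad+t(1-t)\big[H(A_1X_2|V)+H(X_1A_2|V)\big],\label{eq:double}\\
H(E_1E_2|V)&=2h+(1-t)^2H(X_1X_2|V)+t(1-t)\big[H(X_1|V)+H(X_2|V)\big].\nonumber
\end{align}
If $\xi=1$, let $V$ be a uniform sign $v$, and let $A_1A_2$ be in the state $\frac14(I+v\,\sigma_x\otimes\sigma_x)$. This state has entropy one, and dephasing either qubit makes it maximally mixed. If $\xi=0$, take the marginal on $VA_1A_2$ of
\[
\frac12\sum_{x_1,x_2}\ket{x_1x_2}_V\ket{x_1x_2}_{A_1A_2}\ket{x_1\oplus x_2}_W .
\]
Here $H(V)=2$ and $H(VA_1A_2)=1$, and dephasing either qubit makes $A_1A_2$ a classical copy of $V$. In both cases $\phi_{A_1A_2}=I/4$, and
\begin{gather*}
H(X_1|V)=H(X_2|V)=\xi,\qquad H(A_1A_2|V)=2\xi-1,\\
H(A_1X_2|V)=H(X_1A_2|V)=H(X_1X_2|V)=2\xi .
\end{gather*}
Thus $f^\varnothing=2F$, $H(B_1B_2|V)=2h+2\xi-t^2$ and $H(E_1E_2|V)=2h+2(1-t)\xi$. Using $r=-pt$ and Eq.~(\ref{eq:upper}),
\[
f(U_t\otimes U_t)\geq2F+2(p+q)[h+(1-t)\xi]+pt(1-t)>2f(U_t).
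\]

\subsection{Case 2: $p=q=-r>0$}

Consider the qubit erasure channel $U'_t\ket\psi=\sqrt t\,\ket\psi_B\ket{\mathrm e}_E+\sqrt{1-t}\,\ket{\mathrm e}_B\ket\psi_E$. It satisfies
\begin{equation}\label{eq:erasure}
\begin{aligned}
H(B|V)&=h+tH(A|V),\\
H(B_1B_2|V)&=2h+tH(A_1A_2|V)+t(1-t)I(A_1;A_2|V).
\end{aligned}
\end{equation}
The same equations hold for $E$, with $t$ and $1-t$ exchanged. Take $t=1/2$. One use gives $f^V=2p$ on every input, and $f^\varnothing$ is again maximal at $I/2$. The $\xi=1$ input of Case 1 has $I(A_1;A_2|V)=1$, so it gives $f^V=4p+p/2$. Hence $f(U'_{1/2}\otimes U'_{1/2})>2f(U'_{1/2})$. Together with Case 1 and the symmetries, this disproves (iii).

\subsection{States and classical channels}

Let $U$ be the channel from either case, and let $\rho=U(I/2)U^\dagger$. Every extension of $\rho$ is the image of an input to $U$, so $f(\rho)\leq f(U)$. Our two-use inputs have marginal $I/4$, so they produce extensions of $\rho\otimes\rho$. Hence $f(\rho\otimes\rho)>2f(\rho)$, which disproves (v).

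For (iv), let the input be a bit $Z$, and let the channel draw a uniform bit $R$. It gives $Z\oplus R$ to $B$ and $R$ to $E$. It also sends $Z$ to $B$ and to $E$ through independent erasure channels, with success probabilities $u$ and $w$. Up to additive constants, $H(B|V)$, $H(E|V)$ and $H(BE|V)$ equal $uH(Z|V)$, $wH(Z|V)$ and $H(Z|V)$. So $f^\varnothing$ is maximal for uniform $Z$, and $f^V$ is constant if $pu+qw+r=0$.

On two uses take $Z_1,Z_2$ independent and uniform, with $V=Z_1\oplus Z_2$. When $pu+qw+r=0$, this exceeds twice the single-use optimum by
\[
p(2u-u^2)+q(2w-w^2)+r=p\,u(1-u)+q\,w(1-w).
\]
By Lemma~\ref{lem:outside}, up to exchanging $B$ and $E$, there are three possibilities. If $r<0<p+r$, take $(u,w)=(-r/p,0)$. If $s<0<p+s$, take $(u,w)=(1+s/p,1)$. If $p=q=-r>0$, take $u=w=1/2$. Each choice satisfies the constraint and gives a positive excess. This completes the proof of Theorem~\ref{thm:converse}.

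\section{Nonadditivity with No Auxiliary Variables}\label{sec:zero}

We prove Theorem~\ref{thm:zero}. By symmetry let $a\geq b$. Suppose one of the first three inequalities of Eq.~(\ref{eq:four}) fails, so that $c<0$ or $b+c<0$. The following cases are exhaustive.

\textbf{Case 1:} $a+b\geq0$ and $a+c\leq0$. If $a+b=0$, then $c\leq-|a|$. The Araki-Lieb inequality $|H(B)-H(E)|\leq H(BE)$ gives $f\leq0$, and pure inputs attain zero. This is the exception in the theorem. If $a+b>0$, let $U_1$ send a qubit to $B$ and let $U_2$ send a qubit to $E$. Their objectives are $(a+c)H(A)$ and $(b+c)H(A)$, so $f(U_1)=f(U_2)=0$. A Bell pair gives $f(U_1\otimes U_2)\geq a+b>0$.

\textbf{Case 2:} $a+b\geq0$ and $c<0<a+c$. Use $U_t$ with $t=-c/a$, and the input $\frac14(I+\sigma_x\otimes\sigma_x)$. The calculation in Case 1 of Appendix~\ref{sec:converse} applies with $(p,q,r)=(a,b,c)$, $f^\varnothing=0$, $\xi=1$ and $V$ trivial. It gives an excess of $at(1-t)>0$.

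\textbf{Case 3:} $a+b\geq0$ and $b+c<0\leq c$. Note that $a\geq-b>c$.

If $a+b>0$, use $U'_t$ with $t=-(b+c)/(a-b)\in(0,1)$, so that $ta+(1-t)b+c=0$. By Eq.~(\ref{eq:erasure}), $f(U'_t)=(a+b)h$, while a Bell pair gives $2(a+b)[h+t(1-t)]$ on two uses.

If $a+b=0<c$, use $U_t$ with its outputs exchanged and $t=c/a$. By Eq.~(\ref{eq:single}), the single-use objective is $(c-at)H(A)=0$. By Eq.~(\ref{eq:double}), the input $\frac12(\proj{00}+\proj{11})$ gives $c-at^2>0$ on two uses.

If $a+b=0=c$, then $f$ is a positive multiple of the coherent information, which is not additive \cite{DSS98}.

\textbf{Case 4:} $a+b<0$. Then $b<0$, so $b+c<0$ under either assumption. Fix $t\in(0,1)$ with $(1-t)b+c\leq0$. For unitaries $W_1,\dots,W_m$ on $\mathbb{C}^d$, consider the complementary channels
\[
\Phi(\phi)=\frac1m\sum_{i,j}\Tr(W_i\phi W_j^\dagger)\,|i\rangle\!\langle j|,\qquad
\Psi(\phi)=\frac1m\sum_iW_i\phi W_i^\dagger .
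\]
Collins \cite[Theorem 3.1]{Collins} proved that, for fixed $m$ and independent Haar random $W_i$, almost surely
\[
\limsup_{d\to\infty}\ \max_\phi\|\Phi(\phi)-I/m\|_2\leq3/m .
\]
For each $m$ we may therefore fix unitaries for which the maximum is at most $4/m$. Since $H(\rho)\geq-\log\Tr\rho^2$, every input satisfies
\[
\log m-\delta\leq H(\Phi(\phi))\leq\log m,\qquad\delta=\log(1+16/m).
\]
The lower bound also holds for $H(\Psi(\phi))$, because the two entropies agree on pure inputs and entropy is concave. Define
\[
U\ket\psi=\sqrt{1-t}\,\ket0_B\big(\ket\psi\ket0\big)_E+\sqrt{t/m}\,\sum_{i=1}^m\ket i_B\big(W_i\ket\psi\ket1\big)_E .
\]
Then
\begin{align*}
f(U,\phi)&=(a+b)h+atH(\Phi(\phi))+btH(\Psi(\phi))+[(1-t)b+c]H(A)\\
&\leq(a+b)(h+t\log m)+(|a|+|b|)\delta .
\end{align*}
The complex conjugate channel $\bar U$ obeys the same bound.

Following \cite{HW08,Hastings09}, feed the standard maximally entangled state $\omega$ into $U\otimes\bar U$. The state $(\Psi\otimes\bar\Psi)(\omega)$ is a uniform mixture of $m^2$ pure states. The $m$ terms coming from $W_i\otimes\bar W_i$ all equal $\omega$, so its entropy is at most $2\log m-(\log m)/m$. The complementary output $(\Phi\otimes\bar\Phi)(\omega)$ has the same entropy. Each branch in which only one channel applies $\Phi$ or $\bar\Phi$ has entropy at most $\log m$ on $B_1B_2$. The full output is pure, so
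\[
H(E_1E_2)=H(B_1B_2)\leq2h+2t\log m-t^2\frac{\log m}{m}.
\]
Since $a+b<0$,
\[
f(U\otimes\bar U)-f(U)-f(\bar U)\geq|a+b|\,t^2\,\frac{\log m}{m}-2(|a|+|b|)\log(1+16/m).
\]
This is positive for large $m$, which completes the proof of Theorem~\ref{thm:zero}.

\section{State-Dependent Decouplings}\label{sec:three}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
The nonzero coefficients are $\beta_\varnothing=6$, $\beta_B=-16$, $\beta_C=\beta_D=1$ and $\beta_K=8$. Suppose $\beta\in\Pi^{M,N}$. The sets containing $B$ form an up-set with coefficient sum $-8$. By (I3), $M$ or $N$ contains $B$, and by symmetry we may assume $B\in M$. Since $\beta_C>0$, (I1) gives $N=\{C\}$ or $C\in M\cap N$. The same argument for $D$ shows that $D\in N$, so $N\neq\{C\}$ and $C\in M\cap N$. The down-set $\{\varnothing,\{B\}\}$ then omits $M$ and $N$. Its coefficient sum is $-10$, contradicting (I3). By Theorem~\ref{thm:cones}, the formula is not uniformly additive.

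To prove additivity, fix an input to $U_1\otimes U_2$. Under the decoupling $(M,N)$, a term $H(S|V)$ contributes $g(S,S)-g(S,N)-g(M,S)$ to $\Delta$. For $H(K|V)-2H(B|V)$ the contributions under three decouplings are
\begin{align*}
(B,B)&:\quad g(K,K)-g(K,B)-g(B,K)+2g(B,B),\\
(K,\varnothing)&:\quad 2g(K,B)-2g(B,B),\\
(\varnothing,K)&:\quad 2g(B,K)-2g(B,B).
\end{align*}
Their average with weights $\frac12,\frac14,\frac14$ is $\frac12g(K,K)$. Strong subadditivity gives $0\leq g(S,T)\leq g(K,K)$, so each of $H(C|V)$ and $H(D|V)$ contributes at least $-2g(K,K)$ under any decoupling. The weighted average of $\Delta$ for the whole formula is therefore at least $(4-2-2)\,g(K,K)=0$. For every input, one of the three decouplings thus satisfies Eq.~(\ref{eq:Delta}), and additivity follows.
\end{proof}

\end{document}
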